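# Minimax-Optimal Aggregation of Private Information via One-Shot Wagering Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

When several LLMs hold different private evidence, a platform would like the forecast that a centralized Bayesian would make from all of it. We determine how closely self-interested agents can be made to approach this forecast, and show that one sealed round of wagers suffices. We propose a bounded mechanism that uses no knowledge of the information structure and has three properties: (1) a pure equilibrium always exists; (2) in every equilibrium, including approximate ones, the agents nearly agree with the aggregate after seeing it; and (3) on finite signal spaces, its worst-case error converges to the minimax value over all mechanisms, including multi-round ones. We identify this value exactly. It is zero precisely under Ostrovsky's separability condition, for which aggregation by strategic traders was known in the limit of infinitely many trading rounds. For binary questions we give a simpler variant, with one wager per probability threshold, that recovers every separable posterior and can be learned by gradient ascent on each agent's own payout. Linear pooling of one prediction and one wager per agent cannot do this under any payout rule.

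## 1 Introduction

Language models run by different providers see different documents, tools and data. The ideal aggregate of their predictions is the posterior given everything they see. A decentralized platform cannot compute it. The platform has no access to the evidence, it does not know how the evidence is distributed, and each provider reports whatever pays best.

Luo, Pennock and Wang [1] approach this problem with WALLA, a mechanism that pools predictions using wagers as weights. They prove that truthful prediction is a dominant strategy, and they find in experiments that the pool is competitive with centralized aggregation. Truthfulness alone, however, gives no such guarantee. Let $Y$ be a fair coin, and let each of $M$ agents see an independent copy that is correct with probability $2/3$. Every truthful prediction is $1/3$ or $2/3$, so every wager-weighted linear or logarithmic pool lies in $[1/3,2/3]$. Yet the signals together reveal $Y$ as $M$ grows.

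The strongest general guarantee for strategic agents belongs to dynamic prediction markets. Ostrovsky [2] proved that prices converge to the centralized posterior, under every prior and in every equilibrium, if and only if the security is *separable*. Chen, Ruberry and Vaughan [3] extended this to several securities. These results use infinitely many rounds, and they supply neither a rate nor the existence of an equilibrium. We ask how much can be guaranteed when each agent reports only once.

**Our contribution.** We show that one report is as good as any number of rounds. Agents wager on how candidate forecasts should be changed, and each is paid her leave-one-out contribution to the score of the aggregate.

1. *Agreement in every equilibrium* (Theorem 3.4). Under every information structure, the aggregate is close to what the agents would believe after seeing it. For a fixed outcome set, the report size and the inverse equilibrium tolerance are polynomial in $M$ and the inverse error. Neither depends on the signal spaces.
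2. *Minimax optimality* (Theorem 3.5). On finite signal spaces, the smallest error that any mechanism can guarantee across priors and equilibria is an explicit quantity $V_f(0)$. One sequence of mechanisms approaches it for all posteriors $f$ at once.
3. *A simple, learnable variant* (Theorems 3.9 and 3.10). For binary questions, a ladder of signed wagers recovers every separable posterior. This holds in equilibrium, and also under decentralized gradient learning with adversarially ordered questions.

We also show that reports of polynomial size are necessary (Proposition 3.11).

### 1.1 Related Work

**Wagering mechanisms and prediction markets.** The axiomatic theory of wagering [4] concerns elicitation from agents with immutable beliefs. Separability goes back to DeMarzo and Skiadas [5], and Feigenbaum et al. [6] give a related characterization for non-strategic traders. Strategic traders with a finite horizon reveal information early when signals are substitutes and delay when they are complements [7]. Geometric discounting speeds up some such markets [8]. One-shot aggregation has been studied in particular models, including Gaussian demand schedules [9], large double auctions [10] and conjugate priors [11]. Our main theorems assume no model of the signals.

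**Agreement protocols.** Cooperative agents reach approximate agreement quickly [12], and agreement implies accuracy under substitutes or weak-learning conditions [13, 14]. A designer who knows the prior can compute protocols that outperform agreement [15]. These works prescribe the agents' behavior, whereas we must control every equilibrium.

**Marginal-contribution payments.** Payments of this kind are classical [16], induce potential games [17], and have been applied to pooled classifiers [18]. In a common-interest game the best strategy profile is an equilibrium [19], so the difficulty lies in excluding bad equilibria. Implementation theory typically does so with integer games, criticized in [20], or with mechanisms tailored to a known type space [21]. We instead adapt the conservation of the Hamiltonian from optimal control [22]. Our binary variant uses Schervish's threshold representation of scoring rules [23]. Its analysis tests the gradient against a reference solution, as in the analysis of the Isotron [24].

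## 2 Preliminaries

**Information model.** There are $M$ risk-neutral agents and a finite outcome set $\mathcal Y$. Agent $i$ observes a signal $S_i$, which includes the question, from a countable set $\mathcal S_i$. An *information structure* consists of a prior $\mu$ on a set $\mathcal S\subseteq\prod_i\mathcal S_i$ of signal profiles and a *centralized posterior* $f:\mathcal S\to\Delta(\mathcal Y)$. Given $S\sim\mu$, the outcome $Y$ is drawn from $f(S)$. Agent $i$'s own belief is $p_i=\mathbb E_\mu[f(S)\mid S_i]$. We often write $f$ for $f(S)$.

Let $\|x\|^2=\frac12\sum_y x_y^2$ and $\operatorname{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. The Brier score is $s(q,y)=1-\|q-e_y\|^2\in[0,1]$, where $e_y$ is the indicator vector of $y$. When $\mathcal Y=\{0,1\}$ we identify a forecast with its probability of $1$, so that $\|q-q'\|=|q-q'|$.

**Mechanisms and equilibria.** A *mechanism* has a compact metric message space for each agent, net payouts $\pi_i(\mathbf w,y)$ that are continuous in the message profile $\mathbf w$, and a possibly randomized rule mapping $\mathbf w$ to an aggregate $q$. Every finite multi-round protocol is a mechanism in this sense, with contingent plans as messages.

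**Definition 2.1 (Equilibrium and Error).** Agent $i$ also observes a seed $U_i$. The seeds may be correlated with each other, but are jointly independent of $(S,Y)$. A strategy is a message $w_i$ that is measurable with respect to $\mathcal F_i=\sigma(S_i,U_i)$. A strategy profile is a *$\delta$-equilibrium* if no agent can raise her expected payout by more than $\delta$ with another strategy. Its *error* is the excess Brier loss
$$\mathrm{Err}=\mathbb E\|q-f\|^2 .$$

An *equilibrium* is a $0$-equilibrium. This includes all pure and mixed Bayes–Nash equilibria.

**Definition 2.2 (Hidden Variance and Separability).** For $\alpha\in[0,1]$, let
$$V_f(\alpha)=\sup\Big\{\operatorname{Var}_\mu(f)\;:\;\mu\in\Delta(\mathcal S),\ \ \frac1M\sum_i\operatorname{Var}_\mu(p_i)\le\alpha\Big\}.\tag{1}$$
The posterior $f$ is *separable* if $V_f(0)=0$.

Thus $V_f(0)$ is the most that the centralized posterior can vary while no individual belief varies at all. The exclusive-or of two private bits has $V_f(0)=1/4$. For finite $\mathcal S$, separability is the condition of [2, 3].

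**Warm-up: one prediction and one wager.** Suppose that agent $i$ reports a prediction $r_i$ and a weight $\omega_i\in[1,R]$. Let $W=\sum_i\omega_i$, and pay every agent the Brier score of the linear pool $q=\sum_i\omega_ir_i/W$. Fix an equilibrium, and let $g$ be the pool under any other strategy profile $(r^*,\omega^*)$.

Each agent can move $(\omega_i,\omega_ir_i)$ linearly toward $(\omega_i^*,\omega_i^*r_i^*)$. The resulting derivatives of $q$ sum over agents to $(W^*/W)(g-q)$. The first-order conditions therefore give
$$0\ge\mathbb E\Big[\tfrac{W^*}{W}(f-q)^\top(g-q)\Big]\ge\mathbb E\Big[\tfrac{W^*}{W}\big(\|f-q\|^2-\|f-g\|^2\big)\Big].$$
Hence $\mathrm{Err}\le R^2\,\mathbb E\|f-g\|^2$, an equilibrium analogue of the specialist bounds of [25]. If the posterior is such a pool, every equilibrium finds it. Reaching all separable posteriors requires richer wagers.

## 3 Design of One-Shot Wagering Mechanisms

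We first give a payout function shared by two variants. Sections 3.2 and 3.3 introduce the general variant and prove its optimality. Sections 3.4 and 3.5 treat the simpler variant and its learning dynamics, and Section 3.6 bounds the report size from below.

### 3.1 Leave-One-Out Contribution Payouts

In both variants, wagers lie in a compact convex set containing $0$. A variant specifies a continuous *collective score* $\Phi(\mathbf w,y)\in[0,1]$ and a continuous tax $t\ge0$ with $t(0)=0$.

**Definition 3.1 (Net Payout Function).**
$$\pi_i(\mathbf w,y)=\Phi(\mathbf w,y)-\Phi\big((0,\mathbf w_{-i}),y\big)-t(w_i).\tag{2}$$

**Proposition 3.2 (Participation, Deficit, and Existence).** Each agent can secure payout zero, and the total payout is at most $M$. Every information structure admits a pure equilibrium. Starting from zero wagers, any sequence of unilateral strategy changes that each gain more than $\delta$ has length at most $1/\delta$.

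*Proof.* A zero wager pays zero, and $\pi_i\le1$. A unilateral change alters the agent's expected payout and the potential $\mathbb E[\Phi-\sum_it(w_i)]$ by the same amount. The potential is at most $1$, and is nonnegative at zero wagers. Pure profiles form a countable product of compact sets, on which the potential is continuous by dominated convergence. Any maximizer is an equilibrium. ∎

Multiplying payouts by $b/M$ caps the deficit at any $b>0$. This preserves equilibria and rescales the tolerance $\delta$. A platform that also wants the individual beliefs $p_i$ can score them separately. Reporting them truthfully is then dominant under arbitrary beliefs, and the wagering game is unchanged.

### 3.2 Revision Wagers and Agreement

**Definition 3.3 (Revision Mechanism).** Fix a menu $G$ of $n$ forecasts, a score $s:G\times\mathcal Y\to[0,1]$, and an integer $m\ge2$. Put
$$K=n^2m^7,\qquad \eta=\frac1{n^2m^5},\qquad c=\frac1{nm^2}.$$
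A *table* is an element of
$$\mathcal A=\Big\{x\in\mathbb R_{\ge0}^{G\times G}:\ \sum_ux(v,u)\le1\text{ for all }v\Big\}.$$
The entry $x(v,u)$ is a wager that forecast $v$ should be revised to $u$. Agent $i$ submits $K$ tables $w_{i,1},\dots,w_{i,K}$, and we write $\bar w_k=\frac1M\sum_iw_{i,k}$.

The platform starts at a fixed element of $G$. At step $k=1,\dots,K$, it moves from $v$ to $u\ne v$ with probability $\eta\,\bar w_k(v,u)$, and otherwise stays at $v$. The aggregate $q$ is its final position, and $\Phi(\mathbf w,y)$ is the expectation of $s(q,y)$ over these moves. The tax is
$$t(w_i)=\frac{c\eta}{M}\sum_k|w_{i,k}|^2,$$
where $|\cdot|$ is the Euclidean norm.

The steps are an internal computation, and agents observe nothing before they report. The tax is at most $1/M$, so all payouts lie in $[-2,1]$. The quadratic tax follows WALLA, and it has a similar effect: an equilibrium table is the agent's expected advantage from each revision, divided by $2c$ and projected onto $\mathcal A$ (Appendix A).

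In the *Brier revision mechanism*, $s$ is the Brier score and every distribution lies within squared distance $1/m$ of $G$. For fixed $\mathcal Y$, a menu of size $n=O(m^{(|\mathcal Y|-1)/2})$ suffices.

**Theorem 3.4 (Agreement in Every Equilibrium).** Fix any information structure and any $\delta$-equilibrium of the revision mechanism with $\delta\le1/(Mn^4m^{13})$. For all revision rules $r_i:\mathcal S_i\times G\to G$,
$$\frac1M\sum_i\mathbb E\big[s(r_i(S_i,q),Y)-s(q,Y)\big]\le\frac{14}m.\tag{3}$$
In the Brier revision mechanism,
$$\frac1M\sum_i\mathbb E\big\|\,\mathbb E[e_Y\mid S_i,q]-q\,\big\|^2\le\frac{15}m.\tag{4}$$

*Proof.* See Appendix A. ∎

Inequality (4) says that $q$ is approximately a rational-expectations price. It does not follow from optimality at the last step alone, since an agent who disagrees with the aggregate can move it there with probability at most $\eta/M$. The proof uses two further facts. *First*, in equilibrium the value of a step, summed over agents, can hardly increase from the first step to the last. *Second*, the average step has little value, because the law of the process is insensitive to the rate of revision. So the last step also has little value, and that value bounds the gain from revising $q$.

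### 3.3 Minimax Optimality

**Theorem 3.5 (Minimax Error of Decentralized Aggregation).** Let $f$ be any centralized posterior.

(a) Under every prior, every $\delta$-equilibrium of the Brier revision mechanism with $\delta\le1/(Mn^4m^{13})$ satisfies
$$\mathrm{Err}\le V_f(\alpha)+\frac{30}{\alpha m}\qquad\text{for all }\alpha\in(0,1].$$

(b) Let $\mu$ be feasible in (1) for some $\alpha\in[0,1]$. Consider any mechanism whose payouts lie in an interval of length $B$, even one designed for $(\mu,f)$. It has a $B\sqrt{2|\mathcal Y|M\alpha}$-equilibrium, with independent seeds, in which $\mathrm{Err}\ge\operatorname{Var}_\mu(f)$.

(c) If $\mathcal S$ is finite, then
$$\inf_{\text{mechanisms}}\ \sup_{\text{priors}}\ \sup_{\text{equilibria}}\ \mathrm{Err}=V_f(0),$$
and the Brier revision mechanisms approach this value as $m\to\infty$. In particular, their worst-case error tends to zero if and only if $f$ is separable.

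*Proof.* (a) Let $\mu_v$ be the law of $S$ given $q=v$. Since $q$ is independent of $Y$ given $S$, we have $\mathbb E[e_Y\mid S_i,q=v]=\mathbb E_{\mu_v}[f\mid S_i]$. Define
$$d(v)=\frac1M\sum_i\mathbb E_{\mu_v}\big\|\mathbb E_{\mu_v}[f\mid S_i]-v\big\|^2=\|\mathbb E_{\mu_v}f-v\|^2+\frac1M\sum_i\operatorname{Var}_{\mu_v}\big(\mathbb E_{\mu_v}[f\mid S_i]\big).$$
If $d(v)\le\alpha$, then $\mu_v$ is feasible in (1). Therefore
$$\mathbb E_{\mu_v}\|f-v\|^2=\|\mathbb E_{\mu_v}f-v\|^2+\operatorname{Var}_{\mu_v}(f)\le d(v)+V_f(\alpha)+\mathbf 1[d(v)>\alpha].$$
By (4), $\mathbb E\,d(q)\le15/m$. Averaging over $v$ and applying Markov's inequality proves (a).

(b) This extends Ostrovsky's argument for necessity to arbitrary mechanisms. Let $v=\mathbb E_\mu f$. By Glicksberg's theorem, the game with no signals and $Y\sim v$ has a mixed Nash equilibrium. Let the agents play it, ignoring their signals.

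The other agents' messages are then independent of $(S,Y)$. Replacing belief $v$ by $p_i$ changes agent $i$'s expected payout from any message by at most $\frac B2\|p_i-v\|_1$. Her gain from deviating is thus at most
$$B\,\mathbb E\|p_i-v\|_1\le B\sqrt{2|\mathcal Y|\operatorname{Var}_\mu(p_i)}\le B\sqrt{2|\mathcal Y|M\alpha}.$$
The aggregate is independent of $S$, so $\mathrm{Err}\ge\operatorname{Var}_\mu(f)$.

(c) Part (b) with $\alpha=0$ gives the lower bound. The objective and the constraint in (1) are continuous on the compact set $\Delta(\mathcal S)$, because a signal of vanishing probability contributes a vanishing amount to $\operatorname{Var}_\mu(p_i)$. Hence $V_f(\alpha)\to V_f(0)$ as $\alpha\to0$. Part (a) with $\alpha=m^{-1/2}$ gives the upper bound. ∎

Parts (a) and (b) also give a comparison that is free of the size of $\mathcal S$. Suppose that some mechanism with payout range $B$ keeps the error at most $\epsilon_0$ in all $\delta_0$-equilibria under all priors. Then $V_f(\alpha)\le\epsilon_0$ for $\alpha=\min\{1,\delta_0^2/(2|\mathcal Y|MB^2)\}$. So for any $\epsilon\in(0,1]$, the revision mechanism with $m=\lceil30/(\alpha\epsilon)\rceil$ guarantees error $\epsilon_0+\epsilon$. For fixed $\mathcal Y$, giving up both interaction and knowledge of $f$ has only polynomial cost.

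### 3.4 Threshold Wagers for Binary Questions

Let $\mathcal Y=\{0,1\}$. For separable posteriors we can drop the steps, the randomization and the tax.

**Definition 3.6 (Threshold Mechanism).** Fix $N\ge2$ and put $\tau=N^{-2/3}$. Agent $i$ submits $w_i\in[-1,1]^{N-1}$, where $w_{i,k}$ is a signed wager that the probability of $Y=1$ exceeds $k/N$. The *net wager* $\Lambda:[0,1]\to[-1,1]$ linearly interpolates the values
$$\Lambda(0)=1,\qquad\Lambda(k/N)=\frac1M\sum_iw_{i,k},\qquad\Lambda(1)=-1.$$
Let $\phi$ be the distribution function with density $\phi'(z)=\frac1\tau(1-|z|/\tau)^+$. The aggregate and the collective score are
$$q=\int_0^1\phi(\Lambda(v))\,dv,\qquad\Phi(\mathbf w,y)=1-y+2\int_0^1(y-v)\,\phi(\Lambda(v))\,dv,$$
and the tax is zero.

Up to smoothing, $q$ is the fraction of thresholds at which the net wager is positive. If $\phi(\Lambda(v))$ were the indicator of $v\le q$, then $\Phi$ would be the Brier score of $q$. Linear ladders $w_{i,k}=\omega_i(r_i-k/N)$ change sign in total at the pool $\sum_i\omega_ir_i/\sum_i\omega_i$, so the mechanism extends wager-weighted pooling.

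**Definition 3.7 (Margin).** A function $g:\mathcal S\to[0,1]$ has *margin* $\gamma\in(0,1]$ if for each $v\in[0,1]$ there are functions $\lambda_i^v:\mathcal S_i\to[-1,1]$ with
$$(g(\sigma)-v)\cdot\frac1M\sum_i\lambda_i^v(\sigma_i)\ge\gamma\,(g(\sigma)-v)^2\qquad\text{for all }\sigma\in\mathcal S.$$
No continuity or monotonicity in $v$ is required.

**Proposition 3.8 (Separability Gives a Margin).** If $\mathcal S$ is finite and $f$ is separable, then $f$ has a positive margin.

This is a form of Ostrovsky's dual characterization [2]. Appendix B contains its proof and the remaining proofs of this section.

**Example 3.1 (Pools).** Let $g=\sum_i\omega_ir_i/\sum_i\omega_i$, where $\omega_i,r_i\in[0,1]$ depend on $S_i$ and $\sum_i\omega_i\ge1$. Then $\lambda_i^v=\omega_i(r_i-v)$ gives margin $1/M$. This covers the case in which one randomly chosen model receives the relevant context.

**Example 3.2 (Stacking and independent evidence).** Let $g=\ell(\sum_ia_i(S_i))$, where $|a_i|\le A$, $A\ge1$, and $\ell$ is nondecreasing and $1$-Lipschitz. If $v=\ell(z)$ for some $|z|\le MA$, take $\lambda_i^v=(a_i-z/M)/(2A)$. Otherwise take a constant $\pm1$. This gives margin $1/(2AM)$. It covers logistic stacking on concatenated hidden states, and conditionally independent signals with bounded likelihood ratios.

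**Theorem 3.9 (Accuracy of Threshold Wagers).** Fix any information structure and any $g$ with margin $\gamma$. Every $\delta$-equilibrium of the threshold mechanism with $\delta\le M^{-2}$ satisfies
$$\mathrm{Err}\le\frac{139}{\gamma^3N^{1/3}}+\frac{N^{5/3}}\gamma\Big(12\sqrt\delta+96\,\mathbb E(f-g)^2\Big).$$

Taking $g=f$, every equilibrium has error $O(\gamma^{-3}N^{-1/3})$, uniformly over priors. The last term shows that the guarantee survives when $f$ is sufficiently close to a function with a margin.

### 3.5 Learning Wager Policies from Payout Gradients

We now drop both the prior and the assumption of equilibrium play. Signal profiles $S^{(1)},\dots,S^{(T)}$ are chosen by an adaptive adversary. Given the past and $S^{(t)}$, the outcome $Y^{(t)}$ is drawn from $f^{(t)}=f(S^{(t)})$.

**Learning procedure.** Agent $i$ has a hidden state $h_i(S_i)$ of Euclidean norm at most $1$. She wagers $w_{i,k}=\langle\theta_{i,k},h_i\rangle$, with each head $\theta_{i,k}$ in the unit ball. Starting from zero, she runs projected gradient ascent on her own realized payout, with step size $MN\tau/(2\sqrt T)$. Her gradient depends only on $h_i$, the outcome and the published net wager.

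We say that $g$ has *linear margin* $\gamma$ if Definition 3.7 holds with functions $\lambda_i^v$ given by such heads.

**Theorem 3.10 (Decentralized Learning).** For every $g$ with linear margin $\gamma$, writing $g^{(t)}=g(S^{(t)})$,
$$\frac1T\sum_t\mathbb E\big(q^{(t)}-f^{(t)}\big)^2\le\frac{139}{\gamma^3N^{1/3}}+\frac{N^{5/3}}\gamma\Big(\frac8{\sqrt T}+\frac{96}T\sum_t\mathbb E\big(f^{(t)}-g^{(t)}\big)^2\Big).$$

If $f$ itself has linear margin $\gamma$, then $N=\lceil T^{1/4}\rceil$ gives average error $O(\gamma^{-3}T^{-1/12})$, whatever the dimension of the hidden states. For instance, suppose that each $h_i$ has one coordinate fixed at $1/2$, and that each $a_i$ in Example 3.2 is a linear function of $h_i$ of norm at most $A$. Halving the functions $\lambda_i^v$ gives linear margin $1/(4AM)$. Independent learners therefore match any correctly specified centralized stacker of this form, without knowing its link $\ell$.

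### 3.6 Necessity of Larger Reports

**Proposition 3.11 (One Wager Is Not Enough).** For every $d\ge1$ there is a two-agent information structure whose posterior has margin $1/4$, with the following properties.

(a) Any one-shot mechanism and strategy profile with $\mathrm{Err}\le1/(64d^2)$ require at least $d/6$ bits from agent 2.

(b) For $d\ge100$, no linear pool of one prediction and one positive wager per agent attains this error, even with reports of infinite precision.

Error $\epsilon$ thus requires $\Omega(\epsilon^{-1/2})$ bits, even from cooperative agents.

## 4 Conclusion

We showed that one round of wagers attains the best worst-case accuracy that any mechanism can guarantee in all of its equilibria. On finite signal spaces, strategic agents can be made to recover the centralized posterior under every prior exactly when it is separable. For binary questions, a ladder of threshold wagers is enough.

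The results have limits. Optimality is in the worst case over priors, and a mechanism tailored to one known prior may do better on it. The polynomial exponents are far from the lower bound, and for the revision mechanism they grow with $|\mathcal Y|$. We have not evaluated either mechanism empirically. Natural next steps are to find the optimal report size and to test threshold wagers on LLM hidden states.

## A Proof of Agreement in Every Equilibrium

We prove Theorem 3.4. Fix a $\delta$-equilibrium with $\delta\le1/(Mn^4m^{13})$.

**Notation.** For $x\in\mathbb R^{G\times G}$, define the matrix $L(x)$ by
$$(L(x)J)(v)=\sum_ux(v,u)\big(J(u)-J(v)\big).$$
It is linear in $x$, and $I+L(x)$ is stochastic for $x\in\mathcal A$. Put $L_k=L(\bar w_k)$, so that step $k$ has transition matrix $I+\eta L_k$. Let the row vector $\nu_0$ be the initial point mass, and set
$$\nu_k=\nu_{k-1}(I+\eta L_k),\qquad J_K=s(\cdot,Y),\qquad J_{k-1}=(I+\eta L_k)J_k.$$
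Each $J_k$ takes values in $[0,1]$. The *advantage* of revising $v$ to $u$ at step $k$ is
$$z_k(v,u)=\nu_{k-1}(v)\big(J_k(u)-J_k(v)\big).$$
Then $\langle x,z_k\rangle=\nu_{k-1}L(x)J_k$, and
$$\Phi=\nu_{k-1}J_k+\eta\langle\bar w_k,z_k\rangle.\tag{5}$$
None of $\nu_{k-1}$, $J_k$ and $z_k$ involves the tables of step $k$.

We have $\|\nu_k-\nu_{k-1}\|_1\le2\eta$ and $\|J_{k+1}-J_k\|_\infty\le\eta$. So for each $u$, $\sum_v|z_{k+1}(v,u)-z_k(v,u)|\le4\eta$, which gives
$$|z_{k+1}-z_k|\le4\eta\sqrt n.\tag{6}$$

**Step 1: wagers are aligned with expected advantages.** Let $A_{i,k}=\mathbb E[z_k\mid\mathcal F_i]$ and
$$\psi(A)=\max_{x\in\mathcal A}\ \langle x,A\rangle-c|x|^2.$$
Let $\hat w_{i,k}$ be the maximizer for $A=A_{i,k}$. It is the Euclidean projection of $A_{i,k}/(2c)$ onto $\mathcal A$.

Agent $i$ may replace the single table $w_{i,k}$ by $\hat w_{i,k}$. By (5), her expected gain is exactly $\eta/M$ times the left side of
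$$\mathbb E\big[\psi(A_{i,k})-\langle w_{i,k},A_{i,k}\rangle+c|w_{i,k}|^2\big]\le\kappa:=\frac1{n^2m^8}.\tag{7}$$
The inequality holds because $M\delta/\eta\le\kappa$. By strong concavity, the expression in brackets is at least $c|w_{i,k}-\hat w_{i,k}|^2$. Hence
$$\mathbb E|w_{i,k}-\hat w_{i,k}|\le\rho:=\sqrt{\kappa/c}=\frac1{\sqrt n\,m^3}.\tag{8}$$
Projection is nonexpansive, so (6) gives $|\hat w_{i,k+1}-\hat w_{i,k}|\le2\eta\sqrt n/c=2\rho$. Together with (8), this yields
$$\mathbb E|\bar w_{k+1}-\bar w_k|\le4\rho.\tag{9}$$

**Step 2: the value of a step can hardly increase.** Define
$$H_k=\frac1M\sum_i\mathbb E\,\psi(A_{i,k}).$$
The table $\hat w_{i,k+1}$ is feasible in the maximum defining $\psi(A_{i,k})$. Therefore
$$\psi(A_{i,k+1})-\psi(A_{i,k})\le\langle\hat w_{i,k+1},A_{i,k+1}-A_{i,k}\rangle.$$
Replace $\hat w_{i,k+1}$ by $w_{i,k+1}$ using (6) and (8). Since $w_{i,k+1}$ is $\mathcal F_i$-measurable, the conditioning can be removed under the expectation. Averaging over agents gives
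$$H_{k+1}-H_k\le\mathbb E\langle\bar w_{k+1},z_{k+1}-z_k\rangle+4\eta\sqrt n\,\rho.\tag{10}$$
The average table is the one that drives the chain, and this produces a cancellation:
$$\begin{aligned}\langle\bar w_{k+1},z_{k+1}-z_k\rangle&=\nu_{k-1}(I+\eta L_k)L_{k+1}J_{k+1}-\nu_{k-1}L_{k+1}(I+\eta L_{k+1})J_{k+1}\\&=\eta\,\nu_{k-1}\,L(\bar w_k-\bar w_{k+1})\,L_{k+1}J_{k+1}.\end{aligned}$$
The vector $L_{k+1}J_{k+1}$ has entries in $[-1,1]$. For any such vector $J$ and any $x$, Cauchy–Schwarz gives $\|L(x)J\|_\infty\le2\sqrt n\,|x|$. By (9), the expectation in (10) is thus at most $8\eta\sqrt n\,\rho$. So $H_{k+1}-H_k\le12\eta/m^3$. Since $K\eta=m^2$,
$$H_K\le H_k+\frac{12}m\qquad\text{for all }k.\tag{11}$$

**Step 3: the average step has little value.** Fix $\mathbf w$ and $Y$, and regard $\Phi=\nu_0\prod_k(I+\eta L_k)\,J_K$ as a function of $\eta$. The product rule gives
$$\frac{d\Phi}{d\eta}=\sum_k\langle\bar w_k,z_k\rangle.$$
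Now write $I+\eta L_k=(1-\eta)I+\eta(I+L_k)$. Then $\Phi=\mathbb E_\xi F(\xi)$, where $\xi_1,\dots,\xi_K$ are independent Bernoulli$(\eta)$ variables and
$$F(\xi)=\nu_0\prod_k(I+\xi_kL_k)\,J_K\in[0,1].$$
Differentiating the Bernoulli probabilities (the Margulis–Russo formula) and applying Cauchy–Schwarz,
$$\frac{d\Phi}{d\eta}=\frac{\operatorname{Cov}\big(F(\xi),\sum_k\xi_k\big)}{\eta(1-\eta)}\le\frac12\sqrt{\frac K{\eta(1-\eta)}}\le\sqrt{\frac K\eta}=\frac Km.$$
By (7), $H_k\le\mathbb E\langle\bar w_k,z_k\rangle+\kappa$. Thus $\frac1K\sum_kH_k\le1/m+\kappa$, and (11) gives
$$H_K\le\frac{13}m+\kappa.\tag{12}$$

**Step 4: the last step bounds the gain from revision.** Given $r_i$, consider the $\mathcal F_i$-measurable table $x_i(v,u)=\mathbf 1[u=r_i(S_i,v)]$, which has $|x_i|^2=n$. Put $D_i(v)=s(r_i(S_i,v),Y)-s(v,Y)\in[-1,1]$. Then
$$\mathbb E\,\psi(A_{i,K})\ge\mathbb E\sum_v\nu_{K-1}(v)D_i(v)-cn\ge\mathbb E\,D_i(q)-2\eta-cn,$$
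because $q$ has law $\nu_K$ given the signals, the seeds and $Y$. Average over $i$ and use (12). For $m\ge2$ we have $\kappa+2\eta+cn\le1/m$, which proves (3).

For (4), let $p_i^+=\mathbb E[e_Y\mid S_i,q]$, and let $r_i(S_i,q)$ be a point of $G$ nearest to $p_i^+$. Under the Brier score,
$$\mathbb E\,D_i(q)=\mathbb E\|p_i^+-q\|^2-\mathbb E\|p_i^+-r_i(S_i,q)\|^2\ge\mathbb E\|p_i^+-q\|^2-\frac1m.$$
So (3) implies (4). ∎

## B Deferred Proofs from Sections 3.4–3.6

### B.1 Proof of Proposition 3.8

Suppose that $v$ is not a value of $f$. By the minimax theorem, with $\lambda_i$ ranging over functions $\mathcal S_i\to[-1,1]$,
$$\max_\lambda\min_{\sigma\in\mathcal S}\ (f(\sigma)-v)\frac1M\sum_i\lambda_i(\sigma_i)=\min_{\mu\in\Delta(\mathcal S)}\frac1M\sum_i\mathbb E_\mu|p_i-v|.$$
If the right side were zero, some prior would have $p_i=v$ almost surely for all $i$. Separability would then force $f=v$ almost surely, which is impossible. Hence some $\bar\lambda=\frac1M\sum_i\lambda_i$ has the strict sign of $f-v$ throughout $\mathcal S$.

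Choose one such $v$ between each pair of consecutive values of $f$. The corresponding $\lambda$ satisfies Definition 3.7 on the whole closed interval between those values, with constant $\min_\sigma|\bar\lambda(\sigma)|>0$. Use $\lambda_i=1$ for $v\le\min f$ and $\lambda_i=-1$ for $v\ge\max f$. The least of these finitely many constants is a margin. ∎

### B.2 A Gradient Inequality

The score $\Phi(\mathbf w,y)$ is affine in $y$, so it extends to $y\in[0,1]$. Both accuracy theorems follow from one pointwise bound.

**Lemma B.1.** Let $x,g\in[0,1]$ and $\gamma\in(0,1]$. Let $\mathbf w^*$ be a profile whose net wager satisfies $(g-u)\Lambda^*(u)\ge\gamma(g-u)^2$ at $u=1/N,\dots,(N-1)/N$. Then every profile $\mathbf w$, with aggregate $q$, satisfies
$$(q-x)^2\le\frac{4N}\gamma\big\langle\nabla_{\mathbf w}\Phi(\mathbf w,x),\mathbf w^*-\mathbf w\big\rangle+\frac{139}{\gamma^3N^{1/3}}+\frac{96N^{5/3}}\gamma(x-g)^2.$$

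*Proof.* We first show that an inaccurate aggregate forces the net wager to be near zero at thresholds far from $x$:
$$\int_0^1(x-v)^2\phi'(\Lambda(v))\,dv\ge\frac{(q-x)^2}{2N}.\tag{13}$$
Put $a=\phi\circ\Lambda$. Then $0\le a\le1$, $a(0)=1$, $a(1)=0$, and $|a'|\le2N\phi'(\Lambda)$ almost everywhere. If $q\ge x$, integration by parts gives
$$\int_x^1(v-x)^2|a'|\,dv\ge2\int_x^1(v-x)a\,dv\ge\Big(\int_x^1a\,dv\Big)^2\ge(q-x)^2.$$
The middle inequality uses $v-x\ge\int_x^va$. If $q<x$, the same argument applies to $1-a$ on $[0,x]$. This proves (13).

Next write $d=x-v$ and $r=2|x-g|+2/N$. The hypothesis on $\Lambda^*$ also holds at $u=0$ and $u=1$. Suppose that $|d|\ge r$, and let $u$ be either endpoint of the grid cell containing $v$. Then $|(g-u)-d|\le|d|/2$, so $g-u$ has the sign of $d$ and magnitude at least $|d|/2$. Hence $d\,\Lambda^*(u)\ge\gamma d^2/2$, and by interpolation $d\,\Lambda^*(v)\ge\gamma d^2/2$. If instead $|d|<r$, then $d\,\Lambda^*(v)\ge-|d|\ge\gamma d^2/2-\frac32|d|$.

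Wherever $\phi'(\Lambda(v))>0$, we have $|\Lambda(v)|<\tau$. At such points,
$$d\,\big(\Lambda^*(v)-\Lambda(v)\big)\ge\frac{\gamma d^2}4-\Big(\tau|d|-\frac{\gamma d^2}4\Big)^+-\frac32|d|\,\mathbf 1[|d|<r].$$
Over $d\in\mathbb R$, the two subtracted terms integrate to $16\tau^3/(3\gamma^2)$ and $3r^2/2$. Multiply by $\phi'(\Lambda(v))\le1/\tau$, integrate over $v$, and apply (13):
$$\frac12\big\langle\nabla_{\mathbf w}\Phi(\mathbf w,x),\mathbf w^*-\mathbf w\big\rangle=\int_0^1(x-v)\,\phi'(\Lambda)(\Lambda^*-\Lambda)\,dv\ge\frac{\gamma(q-x)^2}{8N}-\frac{16\tau^2}{3\gamma^2}-\frac{3r^2}{2\tau}.$$
Finally, use $r^2\le8(x-g)^2+8/N^2$, $\tau=N^{-2/3}$ and $128/3+96<139$. ∎

### B.3 Proof of Theorem 3.9

Let $w^*_{i,k}=\lambda_i^{k/N}(S_i)$, which is a feasible strategy for agent $i$. Put
$$\beta_i=\mathbb E\big\langle\nabla_{w_i}\Phi(\mathbf w,Y),w_i^*-w_i\big\rangle.$$
The deviation $w_i+\zeta(w_i^*-w_i)$, for $\zeta\in(0,1]$, changes $\Lambda$ by at most $2\zeta/M$ at each point. The density $\phi'$ is $\tau^{-2}$-Lipschitz, and $\int_0^1|Y-v|\,dv=1/2$. So the deviation gains at least $\zeta\beta_i-2\zeta^2/(\tau M)^2$, and this is at most $\delta$.

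Take $\zeta=\tau M\sqrt\delta\le1$, or let $\zeta\to0$ if $\delta=0$. This gives $\beta_i\le3\sqrt\delta/(\tau M)$, and hence $\sum_i\beta_i\le3\sqrt\delta/\tau$.

The gradient is affine in $Y$, and $Y$ has mean $f(S)$ given the signals and seeds. Thus
$$\sum_i\beta_i=\mathbb E\big\langle\nabla_{\mathbf w}\Phi(\mathbf w,f),\mathbf w^*-\mathbf w\big\rangle.$$
Apply Lemma B.1 with $x=f(S)$ and $g=g(S)$, and take expectations. ∎

### B.4 Proof of Theorem 3.10

We use the standard guarantee for projected gradient ascent [26]. Start at the center of the unit ball and use step size $1/(\Gamma\sqrt T)$. For any sequence of vectors $\nabla^{(t)}$ of norm at most $\Gamma$ and any $\theta^*$ in the ball,
$$\sum_t\langle\nabla^{(t)},\theta^*-\theta^{(t)}\rangle\le\Gamma\sqrt T.$$
No concavity is needed for this inequality.

The interpolation weight of each threshold integrates to $1/N$. So the gradient of $\pi_i$ with respect to one head has norm at most $\Gamma=2/(MN\tau)$. Compare each of the $M(N-1)$ heads with the head representing $\lambda_i^{k/N}$, and sum. With $w_{i,k}^{*(t)}=\lambda_i^{k/N}(S_i^{(t)})$, every realization satisfies
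$$\sum_t\big\langle\nabla_{\mathbf w}\Phi(\mathbf w^{(t)},Y^{(t)}),\mathbf w^{*(t)}-\mathbf w^{(t)}\big\rangle\le\frac{2\sqrt T}\tau.$$
Both profiles in round $t$ are fixed before $Y^{(t)}$ is drawn. In expectation we may therefore replace $Y^{(t)}$ by $f^{(t)}$. Averaging Lemma B.1 over rounds completes the proof. ∎

### B.5 Proof of Proposition 3.11

We embed the index problem [27]. Agent 1 holds a uniform $j\in\{0,\dots,d-1\}$, agent 2 holds an independent uniform $b\in\{0,1\}^d$, and
$$f(j,b)=\frac{2j+b_j}{2d}.$$
For $v\in[k/d,(k+1)/d]$, take $\lambda_1^v=\operatorname{sgn}(j-k)$. Take $\lambda_2^v=1/2$ if $f(k,b)\ge v$, and $\lambda_2^v=-1/2$ otherwise. Then $(f-v)(\lambda_1^v+\lambda_2^v)/2\ge|f-v|/4$, so $f$ has margin $1/4$.

Let $U$ collect all seeds and the mechanism's random coins. For each $j$, define
$$\hat b_j=\mathbf 1\Big[q(j,b,U)>\frac{4j+1}{4d}\Big].$$
If $\hat b_j\ne b_j$, then $|q-f|\ge1/(4d)$. So if $\mathrm{Err}\le1/(64d^2)$, Markov's inequality shows that $\hat b_j\ne b_j$ with probability at most $1/4$ on average over $j$. Let $H_2$ be the binary entropy. Subadditivity of entropy and Fano's inequality give
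$$I(b;\hat b\mid U)\ge\big(1-H_2(1/4)\big)d\ge d/6.$$
Given $U$, the vector $\hat b$ is a function of agent 2's message. This proves (a).

For a linear pool, fix $U$. Each $\hat b_j$ is determined by the sign of an affine function of the pair $(\omega_2,\omega_2r_2)$. An arrangement of $d$ lines in the plane has at most $2d^2+1$ faces of all dimensions, so $\hat b$ takes at most that many values. For $d\ge100$ we have $\log_2(2d^2+1)<d/6$, which proves (b). ∎
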